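# Tight Bounds on the Number of Arrival Orders Needed by Static Threshold Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static threshold policy gives $k$ items to the first $k$ of $n$ applicants whose independent values clear a fixed bar. Arnosti and Ma showed that in a uniformly random order, the best such policy loses at most a fraction $1/\sqrt{2\pi k}$ of the offline optimum. In a fixed order, the worst-case loss is of order $\sqrt{\log k/k}$.

We determine how far the assumption of a uniform order can be weakened, as $k\to\infty$ with $n\ge k^2$. Suppose that the order is drawn from the best distribution on $m$ permutations. Then the loss is $O(1/\sqrt k)$ if and only if $m=\Omega(k\ln n)$, and it is $(1+o(1))/\sqrt{2\pi k}$ if and only if $m/(k\ln n)\to\infty$. For $m=o(k\ln n)$ we find the loss up to a factor $1+o(1)$. If the decision-maker may instead pick one of the $m$ permutations after seeing the distributions, and $n\le 2^k$, the critical number falls to $\sqrt k\ln n$.

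For each fixed $k\ge2$ and $m\ge 2$, we also find the exact limiting loss as $n\to\infty$. The main lemma in that argument proves a conjecture of Arnosti and Ma: in a uniform order, a threshold set by the stockout probability has the optimal guarantee for every $k$.

## 1. Introduction

There are $k$ identical items and $n>k$ applicants, whose values are independent draws from known distributions. Applicants appear one at a time, and each is accepted or rejected on the spot. The goal is to maximize the expected total value of at most $k$ accepted applicants.

**Static thresholds and the arrival order.** A static threshold policy fixes an eligibility bar and serves eligible applicants until the items run out. Its only protection for a valuable applicant is the chance that she arrives early enough. Arnosti and Ma (2021) proved that under a uniformly random order, the best guarantee of such a policy is a fraction
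$$\gamma_k=1-e^{-k}k^k/k!=1-\frac{1+o(1)}{\sqrt{2\pi k}}$$
of the offline optimum. They point out that a fixed order inflates the loss by a factor of order $\sqrt{\log k}$.

**Key questions and contributions.** These two models use $n!$ orders and one order. Does the theorem of Arnosti and Ma survive with far fewer than $n!$ orders? At what point does it fail, and how quickly does the guarantee then deteriorate?

We answer these questions for large $k$ and $n\ge k^2$. The critical number of orders is $k\ln n$. Our lower bounds apply to every distribution on few orders, however it is designed, and independently sampled orders match them.

**Terminology and notation.** An *instance* consists of $n$ independent non-negative values $V_i$ with finite means, not all zero. The *prophet's value* is the expected sum of the $k$ largest. Given a threshold $t\ge0$, applicant $i$ is *eligible* if $V_i>t$, or if $V_i=t$ and an independent tie-breaking coin succeeds. The bias of the coin is common to all applicants and is part of the threshold. *Demand* $D$ is the number of eligible applicants. The *loss* of a policy is one minus the ratio of its expected value to the prophet's value.

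We consider two models. In both, the orders are fixed before the instance is chosen.

- **Hidden order.** The decision-maker sees the distributions and sets a threshold. An order is then drawn from a distribution $w$, independently of the values. Let $\ell(w)$ be the supremum over instances of the least loss of a threshold. Let $\ell^{H}(k,n,m)$ be the infimum of $\ell(w)$ over all $w$ supported on at most $m$ orders.
- **Chosen order.** The decision-maker sees the distributions, and then picks both a threshold and an order from a menu. Let $\ell^{C}(k,n,m)$ be the infimum of the worst-case loss over menus of at most $m$ orders.

Clearly $\ell^C\le\ell^H$. The prophet secretary problem is the hidden model with $w$ uniform on all orders. We write
$$L=\ln n,\qquad c_0=1/\sqrt{2\pi}.$$
In Theorems 1–3 and Corollary 1, $k\to\infty$, and $n$ and $m$ are functions of $k$.

### 1.1. A Lower Bound on the Loss

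**Theorem 1.** *Let $n\ge k^2$ and $r=\sqrt k\,\min\{1,\sqrt{L/m}\}$.*

*(a) For every $m$, we have $\ell^H\ge(c_0-o(1))/\sqrt k$.*

*(b) If $m=O(kL)$, then $\liminf\sqrt k\,\ell^H>c_0$.*

*(c) If $m=o(kL)$, then $\ell^H\ge(1-o(1))\sqrt{2\ln r/k}$.*

Part (a) is essentially the bound of Arnosti and Ma. Parts (b) and (c) are new. All three use the following variant of their hard instance.

**Example 1.** Fix a set $S$ of $N\ge k$ applicants, a probability distribution $\nu$ on all applicants, a weight $W>0$ and a small $\zeta>0$. Applicant $i$ has value $kW/\zeta$ with probability $\zeta\nu_i$. Otherwise her value is $1$ if $i\in S$, and $0$ if not.

The difficulty lies in choosing $S$ and $\nu$. In a uniform order, an applicant outside $S$ follows all of $S$ with probability $1/(N+1)$. We show that under any distribution on $m$ orders, some applicant follows an entire set of $n^{3/4}$ others with probability at least $r/(16\sqrt k)$.

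### 1.2. A Matching Construction

**Theorem 2.** *Let $n\ge k^2$, and let $r$ be as in Theorem 1.*

*(a) If $m/(kL)\to\infty$, then $\ell^H\le(c_0+o(1))/\sqrt k$.*

*(b) If $m=\Omega(kL)$, then $\ell^H=O(1/\sqrt k)$.*

*(c) If $m=o(kL)$, then $\ell^H\le(1+o(1))\sqrt{2\ln r/k}$.*

The policy sets expected demand equal to a target that depends only on $k$, $n$ and $m$.

For example, with $m=\lceil k^\alpha\ln n\rceil$ and fixed $0\le\alpha<1$, the two theorems give
$$\ell^H\sim\sqrt{(1-\alpha)\ln k/k}.$$
Thus $\ln n$ orders are, to first order, no better than one. We can also determine the entropy required, up to an additive constant.

**Corollary 1.** *Let $k^2\le n\le2^k$. If $\ell(w)=O(1/\sqrt k)$, then $w$ has Shannon entropy at least $\log_2k+\log_2\ln n-O(1)$ bits, whatever its support. Entropy $\log_2k+\log_2\ln n+O(1)$ suffices.*

### 1.3. Choosing the Order

Control over the order lowers the critical number by a factor of $\sqrt k$.

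**Theorem 3.** *Let $n\ge k^2$ and $r=\sqrt k\,\min\{1,L/m\}$.*

*(a) If $m/(\sqrt kL)\to\infty$, then $\ell^C\sim c_0/\sqrt k$.*

*(b) If $m=\Omega(\sqrt kL)$, then $\ell^C=\Theta(1/\sqrt k)$.*

*(c) If $m=o(\sqrt kL)$ and $n\le2^k$, then $\ell^C\sim\sqrt{2\ln r/k}$.*

### 1.4. Thresholds Based on the Stockout Probability

Our last two results are exact in $k$. Define
$$Q(\lambda)=\mathbb P(\mathrm{Pois}(\lambda)\ge k),\qquad \iota(\lambda)=\mathbb E(k-\mathrm{Pois}(\lambda))^+/k.$$
Let $\lambda_k$ be the unique solution of $\iota(\lambda)=Q(\lambda)/2$, and let $\ell_k^*$ be the common value.

**Theorem 4.** *Fix $k\ge2$.*

*(a) Suppose that an order and its reverse each have probability $1/2$. On every instance, a threshold with $\mathbb P(D\ge k)=Q(\lambda_k)$ has loss at most $\ell_k^*$.*

*(b) Let $n\to\infty$ and $m\ge2$. If $2^m=o(n)$, then $\ell^H\to\ell_k^*$. If $m$ is fixed, then also $\ell^C\to\ell_k^*$.*

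For $k=2$, the guarantees with one order, two orders and a uniform order are about $0.59$, $0.71$ and $0.73$.

The same method settles the conjecture at the end of Arnosti and Ma (2021, §5.2).

**Theorem 5.** *Suppose that the order is uniformly random. For every $k\ge1$ and every instance, a threshold with $\mathbb P(D\ge k)=\mathbb P(\mathrm{Pois}(k)\ge k)$ earns at least $\gamma_k$ times the prophet's value.*

### 1.5. Roadmap

Section 2 reviews earlier work. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. Section 6 proves Theorems 4 and 5. Section 7 proves Corollary 1 and states what is left open. The appendices contain the deferred proofs of lemmas.

## 2. Literature Review

### 2.1. Fixed, Uniform and Restricted Orders

**A fixed order.** Hajiaghayi, Kleinberg and Sandholm (2007) obtained loss $O(\sqrt{\log k/k})$ with a static threshold, and Ghosh and Kleinberg (2016) showed that this rate is tight. Chawla, Devanur and Lykouris (2020) gave a guarantee for each $k$, which Jiang, Ma and Zhang (2022) proved optimal. T. Jiang (2026) showed that personalized thresholds fixed in advance do no better. Adaptive policies achieve loss $O(1/\sqrt k)$ in any order (Alaei 2014), so the need for many orders comes from the static threshold.

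**A uniform order.** The prophet secretary problem is due to Esfandiari et al. (2017). Ehsani et al. (2018) proved Theorem 5 for $k=1$. Arnosti and Ma (2021) obtained $\gamma_k$ for every $k$ using expected utilization, and for $k>4$ using expected demand.

**Few orders.** The closest work is by Arsenis, Drosis and Kleinberg (2021), who introduced the chosen-order model and studied $k=1$. They show that an order and its reverse guarantee $(\sqrt5-1)/2$. They also show that $\Theta(\log n)$ orders are necessary and sufficient for any constant strictly between this value and $1-1/e$. Their positive results hold with a hidden order as well, so the two models have the same critical size when $k=1$. Theorem 4 extends their plateau to $k\ge2$, and Theorems 1–3 show that the models separate as $k$ grows.

**Low entropy.** Kesselheim, Kleinberg and Niazadeh (2015) and Hajiaghayi, Kowalski, Krysta and Olkowski (2021) study low-entropy orders for secretary problems. There the values are adversarial and the policy must learn from early arrivals. In our setting the distributions are known.

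### 2.2. Comparison to Existing Results and Methods

The table gives the leading term of the loss for $k^2\le n\le 2^k$.

| Number of orders | Hidden order | Chosen order | Source |
|---|---|---|---|
| $1$ | $\sqrt{\ln k/k}$ | $\sqrt{\ln k/k}$ | fixed-order work above |
| $k^\alpha\ln n$, $0\le\alpha<\frac12$ | $\sqrt{(1-\alpha)\ln k/k}$ | $\sqrt{(1-2\alpha)\ln k/k}$ | **new** |
| $k^\alpha\ln n$, $\frac12<\alpha<1$ | $\sqrt{(1-\alpha)\ln k/k}$ | $1/\sqrt{2\pi k}$ | **new** |
| $k^\alpha\ln n$, $\alpha>1$ | $1/\sqrt{2\pi k}$ | $1/\sqrt{2\pi k}$ | **new** |
| $n!$ | $1/\sqrt{2\pi k}$ | $1/\sqrt{2\pi k}$ | Arnosti and Ma |

Several tools are borrowed. Lemma 7 is the usual split into revenue and surplus, as in Chawla et al. and Arnosti and Ma. Lemma 3 is an instance of dependent random choice (Fox and Sudakov 2011). The probability that one element is last in a set is the subject of min-wise independence (Broder et al. 2000). Lemmas 8 and 10 replace a weight vector by a small sample before taking a union bound, as in Lipton and Young (1994) and Schapire et al. (1998). For $k=1$, Lemma 11 is the familiar replacement of a Bernoulli variable of mean $p$ by a Poisson variable of mean $-\ln(1-p)$.

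## 3. Proof of Theorem 1

Let $Z$ be a standard normal variable, with density $\varphi$. Write $A_\sigma(i,J)$ for the number of members of $J$ who come strictly after $i$ in the order $\sigma$.

### 3.1. The Loss on Example 1

Let $N_\sigma(i)$ be the number of members of $S$ who come strictly before $i$. For $q\in[0,1]$ define
$$I(q)=\frac{\mathbb E(k-\mathrm{Bin}(N,q))^+}{k},\qquad B_w(q)=\sum_\sigma w_\sigma\sum_i\nu_i\,\mathbb P\big(\mathrm{Bin}(N_\sigma(i),q)\ge k\big),$$
$$\Lambda_w=\min_q\frac{I(q)+W B_w(q)}{1+W}.$$
Here $q$ stands for the probability that a value of $1$ is eligible. The term $I$ measures idle items, and $B_w$ measures high values that arrive too late.

**Lemma 1.** *On Example 1, every threshold has loss at least $\Lambda_w-o(1)$ under $w$ as $\zeta\to0$, uniformly in $w$ and the threshold.*

It follows that $\ell(w)\ge\Lambda_w$. Likewise, the worst-case loss of a menu is at least the minimum of $\Lambda_w$ over point masses $w$ on its orders.

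Define the *exposure* to be the probability that every member of $S$ precedes $i$, when $\sigma\sim w$ and $i\sim\nu$. If the exposure is at least $\delta$, then
$$B_w(q)\ge\delta\,\mathbb P(\mathrm{Bin}(N,q)\ge k).\tag{1}$$

**Lemma 2.** *Let $k\to\infty$ and $N/k\to\infty$.*

*(a) Let $\nu$ be uniform on $S$, and suppose that $(Nq-k)/\sqrt k\to a$. Then $B_w$ does not depend on $w$. If $a$ is finite, then $\sqrt kI(q)\to\mathbb E(Z+a)^-$ and $\sqrt kB_w(q)\to\mathbb E(Z+a)^+$. If $a=\pm\infty$, then $\sqrt k(I(q)+B_w(q))\to\infty$.*

*(b) Suppose that the exposure is at least $\rho/\sqrt k$, where $\rho\to\infty$. For each fixed $W\in(0,1)$ and all large $k$,*
$$\Lambda_w\ge\frac{1-W}{1+W}\sqrt{2\ln\rho/k}.$$

Both lemmas are proved in Appendix A.

### 3.2. Finding an Exposed Applicant

Lists of orders may contain repetitions.

**Lemma 3.** *Fix an applicant $i$, a nonempty set $U$ of applicants, and a list of $T$ orders. Suppose that a uniformly random member of $U$ follows $i$ in a uniformly random entry with probability at most $\varepsilon\le1/4$. For every integer $1\le\tau\le\lceil T/2\rceil$, there are $\tau$ entries and a set $S\subseteq U$ with $|S|\ge|U|e^{-3\varepsilon\tau}$, such that $A_\sigma(i,S)=0$ in all of these entries.*

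*Proof.* Choose $\tau$ entries uniformly without replacement, and let $S$ consist of the members of $U$ who follow $i$ in none of them. At least $T/2$ entries remain before each draw. So an applicant $j$ who follows $i$ in $b_j$ entries belongs to $S$ with probability at least $((1-2b_j/T)^+)^\tau$. This is convex in $b_j$, and Jensen's inequality gives
$$\mathbb E|S|\ge|U|(1-2\varepsilon)^\tau\ge|U|e^{-3\varepsilon\tau}.\qquad\square$$

**Lemma 4.** *Fix a nonempty set $U$, a list of $M$ orders and $\varepsilon\in(0,1/4]$. Let $\tau=\lceil\varepsilon M/2\rceil$. There are an applicant $i$ and a set $S\subseteq U$ with $|S|\ge|U|e^{-3\varepsilon\tau}$, such that $A_\sigma(i,S)=0$ in at least $\tau$ entries.*

*Proof.* In each order, at least $\varepsilon|U|$ members $i$ of $U$ satisfy $A_\sigma(i,U)\le\varepsilon|U|$. By averaging, some $i$ satisfies this in at least $\lceil\varepsilon M\rceil$ entries. Apply Lemma 3 to those entries. $\square$

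To a distribution $w$ on at most $m$ orders we associate its *rounded list*, which holds $\lfloor2mw_\sigma\rfloor$ copies of each $\sigma$. Its length $M$ lies in $[m,2m]$. The orders appearing in any $\tau$ entries have total probability at least $\tau/(2m)$.

**Lemma 5.** *For all large $n$ and every $w$ on at most $m$ orders, there are an applicant $i$ and a set $S$ with $|S|\ge n^{3/4}$, such that all of $S$ precedes $i$ with probability at least $\frac1{16}\min\{1,\sqrt{L/m}\}$.*

*Proof.* Apply Lemma 4 to the rounded list, with $U=[n]$ and $\varepsilon=\frac14\min\{1,\sqrt{L/m}\}$. We have
$$3\varepsilon\tau\le3\varepsilon^2m+3\varepsilon\le3L/16+1.$$
After removing $i$ from $S$, at least $n^{13/16}/e-1\ge n^{3/4}$ applicants remain. The selected orders have probability at least $\tau/(2m)\ge\varepsilon/4$. $\square$

Part (b) of the theorem needs more. When $m$ is a large multiple of $kL$, the exposure from Lemma 5 is smaller than the risk that a typical applicant already faces. We must create it without reducing that existing risk. For $\xi>0$, define
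$$g(y)=(\mathbb P(Z>y)-\xi)^+,\qquad y_\sigma(i,S)=\frac{\sqrt k\,A_\sigma(i,S)}{|S|},\qquad G(i,S)=\sqrt k\sum_\sigma w_\sigma\,g(y_\sigma(i,S)).$$

**Lemma 6.** *For each $C>0$ there are $\kappa,\xi>0$ with the following property. For all large $k$, all $n\ge k^2$ and every $w$ on $m\le CkL$ orders, some pair $(i,S)$ has $|S|\ge n^{3/4}$ and $G(i,S)>c_0+\kappa$.*

The proof is in Appendix B.

### 3.3. Completing the Proof

Since $n\ge k^2$, every set of $N\ge n^{3/4}$ applicants satisfies $N/k\to\infty$.

**Part (a).** Take $S=[n]$, $\nu$ uniform and $W=1$. Apply Lemma 2(a) along subsequences of minimizers $q$, and use $\mathbb E|Z+a|\ge\mathbb E|Z|=2c_0$. This gives $\Lambda_w\ge(c_0-o(1))/\sqrt k$. The bound holds for point masses too, so it also applies to $\ell^C$.

**Part (c).** Here $r\to\infty$. Take $(i,S)$ from Lemma 5, and let $\nu$ be the point mass at $i$. Lemma 2(b) applies with $\rho=r/16$, and $W$ can be arbitrarily small.

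**Part (b).** Take $(i,S)$ from Lemma 6. Suppose first that $Nq=k-\xi\sqrt k$ and that $y=y_\sigma(i,S)$ lies in the bounded support of $g$ on $[0,\infty)$. Then $\mathrm{Bin}(N_\sigma(i),q)$ has mean $k-(\xi+y)\sqrt k+O(1)$ and variance $(1+o(1))k$. By the Berry–Esseen theorem, it reaches $k$ with probability $\mathbb P(Z>\xi+y)+o(1)$, uniformly in $y$. Since $\varphi\le0.4$, this is at least $g(y)$ for large $k$. By monotonicity in $q$,
$$\sqrt k\sum_\sigma w_\sigma\mathbb P\big(\mathrm{Bin}(N_\sigma(i),q)\ge k\big)\ge c_0+\kappa\quad\text{whenever }Nq\ge k-\xi\sqrt k.\tag{2}$$

Let $a_1=\min\{\xi,\kappa\}/2$. Because $\mathbb E|Z+a|$ is strictly increasing in $|a|$, we can fix $\theta>0$ with $(1-\theta)\mathbb E|Z+a_1|>2c_0$. Let $\nu$ put mass $\theta$ on $i$ and spread the rest uniformly over $S$. Take $W=1$.

Consider a subsequence of minimizers $q$ along which $(Nq-k)/\sqrt k\to a\in[-\infty,\infty]$. If $|a|>a_1$, Lemma 2(a) gives
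$$\liminf\sqrt k(I+B_w)\ge(1-\theta)\mathbb E|Z+a_1|.$$
If $|a|\le a_1$, then $\mathbb E(Z+a)^+\le c_0+\kappa/2$, so Lemma 2(a) and (2) give
$$\liminf\sqrt k(I+B_w)\ge\mathbb E(Z+a)^-+(1-\theta)\mathbb E(Z+a)^++\theta(c_0+\kappa)\ge2c_0+\theta\kappa/2.$$
Both bounds exceed $2c_0$ by an amount that depends only on $C$. $\square$

## 4. Proof of Theorem 2

### 4.1. Reduction to a Convex Function

Fix an instance and a threshold. Let $I=\mathbb E(k-D)^+/k$, and let $B_\sigma(i)$ be the probability that at least $k$ eligible applicants precede $i$ in $\sigma$.

**Lemma 7.** *There is a distribution $\nu$ on applicants such that, under every $w$, the loss is at most*
$$\max\Big\{I,\ \sum_\sigma w_\sigma\sum_i\nu_iB_\sigma(i)\Big\}.$$

*Proof.* Let $u_i=\mathbb E(V_i-t)^+$. The prophet's value is at most $kt+\sum_iu_i$. By independence, the policy earns $kt(1-I)+\sum_iu_i(1-B_\sigma(i))$ in order $\sigma$. Take $\nu$ proportional to $u$, or arbitrary if $u=0$. $\square$

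Let $p_j$ be the probability that $j$ is eligible. We choose the threshold so that $\sum_jp_j=\lambda$, for a target $\lambda\in[k/2+1,k-1]$. Define
$$z_\sigma(i)=\sum_{j\text{ after }i}p_j,\qquad\psi(z)=Q((\lambda-z)^+),\qquad\Psi=\int_0^\infty\psi(z)\,dz.$$
The derivative $Q'(x)=\mathbb P(\mathrm{Pois}(x)=k-1)$ increases on $[0,k-1]$. Hence $\psi$ is convex and non-increasing on $[0,\infty)$. Also,
$$\Psi=\mathbb E(\mathrm{Pois}(\lambda)-k)^+\le\mathbb E(\mathrm{Pois}(k)-k)^+=k(1-\gamma_k)\le c_0\sqrt k.$$

We use two facts about a sum $X$ of independent Bernoulli variables with mean $\mu$. They follow from Theorems 3 and 4 of Hoeffding (1956) by adding variables of mean zero and taking the Poisson limit.

- We have $\mathbb E(k-X)^+\le\mathbb E(k-\mathrm{Pois}(\mu))^+$.
- If $\mu\le k-1$, then $\mathbb P(X\ge k)\le Q(\mu)$.

These give
$$I\le(k-\lambda+\Psi)/k,\qquad B_\sigma(i)\le\psi(z_\sigma(i)).\tag{3}$$

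### 4.2. Sampling the Orders

Let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. For $\xi\in(0,1]$ and $b>0$, Markov's inequality applied to $e^{\pm\xi X}$ gives
$$\mathbb P\big(X\ge(1+\xi)\mu+b\big)\le e^{-\xi b},\qquad\mathbb P\big(X\le\mu/(1+\xi)-b\big)\le e^{-\xi b}.\tag{4}$$

**Lemma 8.** *For each $\xi\in(0,1]$ there is a constant $C_\xi$ such that the following holds for all $k,n,m$ and $\lambda\in[k/2+1,k-1]$. Some list of $m$ orders satisfies, for every $p\in[0,1]^n$ with sum $\lambda$ and every $i$,*
$$\frac1m\sum_\sigma\psi(z_\sigma(i))\le(1+\xi)^4\frac{\Psi}{\lambda-1}+C_\xi\,\psi(0)\Big(\frac r{\sqrt k}+\frac1k\Big).\tag{5}$$

*Proof.* If $m<L$, then $r=\sqrt k$ and the claim is trivial. Otherwise let $\beta=\min\{1,\sqrt{m/L}/k\}$, and draw $m$ independent uniform orders.

Fix $i$ and a set $J$ not containing $i$. The count $A_\sigma(i,J)$ is uniform on $\{0,\dots,|J|\}$, and $\sum_{u\ge0}\psi(u/\beta)\le\psi(0)+\beta\Psi$. By (4), with probability at least $1-n^{-|J|-3}$,
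$$\frac1m\sum_\sigma\psi\big(A_\sigma(i,J)/\beta\big)\le(1+\xi)\frac{\psi(0)+\beta\Psi}{|J|+1}+\psi(0)\frac{(|J|+3)L}{\xi m}.\tag{6}$$
There are at most $n^{s+1}$ pairs $(i,J)$ with $|J|=s$. So (6) holds for all pairs with probability at least $1-1/n$. Fix a list for which it does.

Now take any $p$ and $i$. Place each $j\ne i$ in $J$ independently with probability $\beta p_j$. Then $\mathbb EA_\sigma(i,J)=\beta z_\sigma(i)$, and convexity gives
$$\psi(z_\sigma(i))\le\mathbb E\,\psi(A_\sigma(i,J)/\beta).$$
Moreover $\beta(\lambda-1)\le\mathbb E|J|\le\beta\lambda$, so
$$\mathbb E\frac1{|J|+1}=\int_0^1\mathbb Ex^{|J|}\,dx\le\int_0^1e^{-(1-x)\mathbb E|J|}\,dx\le\frac1{\beta(\lambda-1)}.$$
Taking expectations in (6) bounds the left side of (5) by
$$(1+\xi)\frac{\Psi}{\lambda-1}+\psi(0)\Big(\frac4{\beta k}+\frac{(\beta k+3)L}{\xi m}\Big).$$
Finally, $1/(\beta k)\le1/k+\sqrt{L/m}$ and $(\beta k+3)L/m\le4\sqrt{L/m}$. $\square$

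### 4.3. Completing the Proof

Let $a=\sqrt{2\ln\max\{r,1\}}$ and $\lambda=k-1-a\sqrt k$. Since $r\le\sqrt k$, we have $\lambda\sim k$. The Poisson Chernoff bound gives
$$\psi(0)\le e^{-(k-\lambda)^2/(2k)}\le1/\max\{r,1\}.$$
Let $w$ be uniform on the list from Lemma 8. By Lemma 7, (3) and (5), on every instance,
$$\sqrt k\cdot\text{loss}\le\max\big\{a+c_0,\ (1+\xi)^4c_0+C_\xi\min\{r,1\}\big\}+o(1).\tag{7}$$
In case (c), $r\to\infty$ and the right side is $(1+o(1))a$. In case (b), it is bounded. In case (a), $r\to0$ and it tends to $(1+\xi)^4c_0$, where $\xi$ is arbitrary. $\square$

## 5. Proof of Theorem 3

### 5.1. Exposing Every Order on the Menu

A single exposed applicant is no longer enough, because the decision-maker can pick an order in which she comes early. We need a small group with a late member in every order.

**Lemma 9.** *For every menu of at most $m$ orders, there are sets $R$ and $U$ with*
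$$|R|\le8(1+\ln m)+120m/L,\qquad|U|\ge n^{4/5},$$
*such that each order $\sigma$ on the menu has $A_\sigma(i,U)=0$ for some $i\in R$.*

*Proof.* Pad the menu to a list of length $m$, and let $\varepsilon_x=\min\{1/4,\ L/(30\sqrt{mx})\}$. Start with $U=[n]$ and $R=\emptyset$. While $x\ge1$ entries remain, apply Lemma 4 to them with $\varepsilon=\varepsilon_x$. Add $i$ to $R$, replace $U$ by $S$, and delete the $\tau=\lceil x\varepsilon_x/2\rceil$ selected entries. Since $U$ only shrinks, deleted entries keep the required property.

Charge this round to the integers $y\in(x-\tau,x]$. Each of them satisfies $\varepsilon_y\ge\varepsilon_x$ and $y\varepsilon_y\le x\varepsilon_x\le2\tau$. Summing over rounds gives
$$\ln\frac n{|U|}\le3\sum_{y=1}^m\varepsilon_y\le\frac L5,\qquad|R|\le\sum_{y=1}^m\frac2{y\varepsilon_y}\le\sum_{y=1}^m\Big(\frac8y+\frac{60\sqrt m}{L\sqrt y}\Big).$$
The last sum is at most $8(1+\ln m)+120m/L$. $\square$

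A random menu matches this bound. The next lemma is proved in Appendix C.

**Lemma 10.** *For each $\xi\in(0,1]$ there is a constant $C_\xi$ such that the following holds for all $k,n,m$ and $\lambda\in[k/2+1,k-1]$. Some menu of at most $m$ orders contains, for every $p\in[0,1]^n$ with sum $\lambda$ and every distribution $\nu$, an order $\sigma$ for which $\sum_i\nu_i\psi(z_\sigma(i))$ is at most the right side of (5), with $r$ as in Theorem 3.*

### 5.2. Completing the Proof

Using Lemma 10 in place of Lemma 8 gives (7) for the chosen model. This proves all three upper bounds on the loss. The lower bounds in (a) and (b) were proved in Section 3.3.

In case (c), $r\to\infty$ and $m/L\le\sqrt k/r$. The assumption $n\le2^k$ gives $\ln m=O(\ln k)$. So the set $R$ in Lemma 9 has size $O(\ln k+\sqrt k/r)$.

Take $S=U\setminus R$ and let $\nu$ be uniform on $R$. Then $N/k\to\infty$, and every order on the menu has exposure at least $1/|R|$. Lemma 2(b) applies with
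$$\rho=\Omega\big(\min\{r,\sqrt k/\ln k\}\big).$$
Since $r\le\sqrt k$, we have $\ln\rho\ge(1-o(1))\ln r$. Taking $W$ arbitrarily small completes the proof. $\square$

## 6. Proofs of Theorems 4 and 5

### 6.1. Poisson Comparison at a Fixed Stockout Probability

For a set $J$ of applicants, let $D_J$ be the number of eligible members of $J$.

**Lemma 11.** *Suppose that $\mathbb P(D\ge k)=Q(\lambda)$, where $0<\lambda<\infty$. There are weights $\theta_j\ge0$ with sum $\lambda$ such that*

*(i) $\mathbb P(D_J\ge d)\le\mathbb P\big(\mathrm{Pois}(\sum_{j\in J}\theta_j)\ge d\big)$ for every $J$ and every integer $d\ge k$;*

*(ii) $\mathbb P(D\ge d)\ge\mathbb P(\mathrm{Pois}(\lambda)\ge d)$ for every integer $d\le k$.*

*Proof.* We replace the eligibility indicators one at a time by independent Poisson variables, keeping fixed the probability that the total reaches $k$.

A sum of independent Bernoulli and Poisson variables has a log-concave mass function $h$ whose support is an interval. Consequently,
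$$h_{d-u}h_{d'-1}\ge h_{d-1}h_{d'-u}\qquad\text{for all integers }d'\le d\text{ and }u\ge1.\tag{8}$$

Consider the step that replaces the indicator $X_j$. Let $Y$ be the sum of the other current variables, with mass function $h$. We have
$$\mathbb P(Y\ge k)\le Q(\lambda)<1,\qquad\mathbb P(Y\ge k-1)\ge Q(\lambda)>0.$$
Hence $h_{k-1}>0$, and by continuity some $\theta_j\ge0$ satisfies $\mathbb P(Y+\mathrm{Pois}(\theta_j)\ge k)=Q(\lambda)$.

Put $c_u=\mathbb P(\mathrm{Pois}(\theta_j)\ge u)-\mathbb P(X_j\ge u)$. Then $c_u\ge0$ for $u\ge2$, and the choice of $\theta_j$ means that $\sum_{u\ge1}c_uh_{k-u}=0$.

Let $J$ contain $j$. Write $Y=Y'+Y''$, where $Y'$ is the sum over $J\setminus\{j\}$ and has mass function $h'$. The replacement changes the probability that the sum over $J$ reaches $d$ by $\Delta=\sum_{u\ge1}c_uh'_{d-u}$. Eliminating $c_1$ gives
$$h_{k-1}\Delta=\sum_{u\ge2}c_u\big(h'_{d-u}h_{k-1}-h'_{d-1}h_{k-u}\big).$$
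If $d\ge k$, the term in parentheses equals
$$\mathbb E\big[h'_{d-u}h'_{k-Y''-1}-h'_{d-1}h'_{k-Y''-u}\big],$$
which is non-negative by (8). If $J=[n]$ and $d\le k$, then $h'=h$ and the term is non-positive by (8). Sums over sets that omit $j$ do not change.

After all replacements, the total is Poisson with mean $\sum_j\theta_j$ and reaches $k$ with probability $Q(\lambda)$. Its mean is therefore $\lambda$, and (i) and (ii) follow. $\square$

Summing (ii) over $d=1,\dots,k$ gives $I\le\iota(\lambda)$.

### 6.2. Proof of Theorem 5

With $\lambda=k$, we get $I\le\iota(k)=1-\gamma_k$. In a uniform order, the average of $B_\sigma(i)$ is $\mathbb Ef(D_{[n]\setminus\{i\}})$, where $f(d)=(1-k/(d+1))^+$. The function $f$ is non-decreasing and vanishes for $d<k$. By Lemma 11(i),
$$\mathbb Ef(D_{[n]\setminus\{i\}})\le\mathbb Ef(\mathrm{Pois}(k))=\mathbb E(\mathrm{Pois}(k)-k)^+/k=1-\gamma_k.$$
Lemma 7 completes the proof. $\square$

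### 6.3. Proof of Theorem 4

**Part (a).** We first check that $\lambda_k\le k$. We have $\iota(k)=\mathbb P(\mathrm{Pois}(k)=k)$. The masses of $\mathrm{Pois}(k)$ at $k+1$ and $k+2$ sum to $2k/(k+2)\ge1$ times this quantity. So $\iota(k)\le Q(k)/2$, as required.

Write $\lambda=\lambda_k$, so that $\lambda\le2(k-1)$. For $0<x\le\lambda/2$,
$$\ln\frac{Q'(\lambda-x)}{Q'(x)}=(k-1)\ln\frac{\lambda-x}x-(\lambda-2x)\ge\Big(\frac{2(k-1)}\lambda-1\Big)(\lambda-2x)\ge0.$$
Thus $Q(x)+Q(\lambda-x)$ is non-increasing on $[0,\lambda/2]$. By symmetry, it is at most $Q(\lambda)$ on all of $[0,\lambda]$.

The predecessors of $i$ in an order and in its reverse are disjoint. By Lemma 11(i), the average of the two values $B_\sigma(i)$ is at most $Q(\lambda)/2=\ell_k^*$. Also $I\le\iota(\lambda)=\ell_k^*$, so Lemma 7 applies.

**Part (b).** By part (a), only the lower bounds remain. In each model we construct exposure at least $1/2$ with $N\to\infty$.

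In the hidden model, one member of each pair follows the other with probability at least $1/2$. So some $i$ has this property with respect to at least $(n-1)/2$ applicants $j$. Group these applicants by the set of orders in which they precede $i$. The largest group $S$ has at least $(n-1)/2^{m+1}$ members. Let $\nu$ be the point mass at $i$.

In the chosen model with $m$ fixed, repeated use of the Erdős–Szekeres theorem gives a sequence of applicants, of length tending to infinity, that appears forwards or backwards in every order. Let $\nu$ be uniform on its two ends, and let $S$ be the rest.

For each $d<k$, the difference $\mathbb P(\mathrm{Bin}(N,q)=d)-\mathbb P(\mathrm{Pois}(Nq)=d)$ tends to zero uniformly in $q$. Indeed, Le Cam's inequality handles $q\le N^{-2/3}$, and otherwise both probabilities tend to zero. By (1),
$$(1+W)\Lambda_w\ge\inf_{x\ge0}\big\{\iota(x)+WQ(x)/2\big\}-o(1).$$
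The function in braces has derivative
$$\mathbb P(\mathrm{Pois}(x)<k)\Big(\frac W2\cdot\frac{\mathbb P(\mathrm{Pois}(x)=k-1)}{\mathbb P(\mathrm{Pois}(x)<k)}-\frac1k\Big).$$
The ratio of probabilities increases with $x$. Choose $W$ so that the derivative vanishes at $\lambda_k$. Then $\lambda_k$ is the global minimizer, and the infimum is $(1+W)\ell_k^*$. $\square$

## 7. Discussion

### 7.1. From Support Size to Entropy

*Proof of Corollary 1.* Sufficiency follows from Theorem 2(b) with $m=\lceil kL\rceil$.

For necessity, rank the orders by decreasing probability, and let $X$ be the rank of an order drawn from $w$. Apply Lemma 5 to $w$ conditioned on $X\le x$. Under $w$ itself, this gives exposure at least
$$\tfrac1{16}\,\mathbb P(X\le x)\min\{1,\sqrt{L/x}\}.$$
Since $\ell(w)=O(1/\sqrt k)$, Lemma 2(b) forces this to be $O(1/\sqrt k)$ uniformly in $x$. Hence, for some constant $C$,
$$\mathbb P(X\le x)\le C\big(k^{-1/2}+\sqrt{x/(kL)}\big).$$
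An order of rank $x$ has probability at most $1/x$. So the entropy in nats is at least
$$\mathbb E\ln X\ge\ln(kL)-\int_0^{\ln(kL)}\mathbb P(X\le kLe^{-y})\,dy\ge\ln(kL)-\frac{C\ln(kL)}{\sqrt k}-2C.$$
Because $L\le k$, this is $\ln(kL)-O(1)$. $\square$

### 7.2. Scope and Open Questions

Our policies use only expected demand or the stockout probability to set the threshold. Both are demand statistic policies in the sense of Arnosti and Ma. Our lower bounds allow any threshold computed from the full distributions, so extra information does not reduce the number of orders needed.

Three questions are left open. First, when $m/(k\ln n)$ has a finite positive limit, we show that $\sqrt k\,\ell^H$ is bounded and stays above $c_0$, but we do not determine its limit. Second, we do not prove an analogue of Theorem 1(b) for the chosen model. Third, our families of orders are sampled at random, and we give no explicit family of $O(k\ln n)$ orders with loss $O(1/\sqrt k)$.

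## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take $\zeta$ small enough that $kW/\zeta>1$. Every member of $S$ has value at least $1$, and a high value occurs with probability at least $1-e^{-\zeta}$. So the prophet's value is at least
$$k+(kW/\zeta-1)(1-e^{-\zeta}),$$
which tends to $k(1+W)$.

Consider a threshold that makes a value of $1$ eligible with probability $q$. Accepted values of $1$ contribute at most $\mathbb E\min\{\mathrm{Bin}(N,q),k\}=k(1-I(q))$. Each member of $S$ is eligible independently with probability at least $q$. Therefore high values contribute at most $kW(1-B_w(q))$. Dividing by the prophet's value proves the claim. $\square$

*Proof of Lemma 2(a).* Let $X\sim\mathrm{Bin}(N,q)$ count the eligible members of $S$. In any order, exactly $(X-k)^+$ of them are preceded by at least $k$ others. Hence $B_w(q)=\mathbb E(X-k)^+/(Nq)$ for $q>0$, while $B_w(0)=0$.

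For finite $a$, the variable $(X-k)/\sqrt k$ converges in distribution to $Z+a$ and has bounded second moment. This gives both limits. For infinite $a$, use $I(q)\ge(k-Nq)/k$ when $a=-\infty$, and $B_w(q)\ge(Nq-k)/(Nq)$ when $a=+\infty$. $\square$

*Proof of Lemma 2(b).* Let $a=(1-W)\sqrt{2\ln\rho}$, and note that $\rho\le\sqrt k$. If $Nq\le k-a\sqrt k$, then $I(q)\ge a/\sqrt k$.

At $Nq=k-a\sqrt k$, the binomial has variance $(1-o(1))k$. By the Berry–Esseen theorem, for large $k$,
$$\mathbb P(\mathrm{Bin}(N,q)\ge k)\ge\mathbb P\big(Z>(1+o(1))a\big)-O(k^{-1/2})\ge\rho^{-(1-W)^2-o(1)}-O(1/\rho)\ge\rho^{-(1-W)}.$$
The same bound holds for larger $q$. By (1), these values of $q$ satisfy $WB_w(q)\ge W\rho^W/\sqrt k\ge a/\sqrt k$. In both cases $I+WB_w\ge a/\sqrt k$. $\square$

## Appendix B. Proof of Lemma 6

Set
$$C_1=\frac{8004}{\varphi(2)},\qquad\eta=\min\Big\{\frac14,\frac1{15CC_1}\Big\},\qquad\kappa=10^{-5}\eta.$$
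Since $\int_0^\infty\mathbb P(Z>y)\,dy=c_0$, we can choose $0<\xi\le\mathbb P(Z>2)/2$ with $\int_0^\infty g\ge c_0-\kappa$. On $[0,\infty)$ the function $g$ is convex and non-increasing, and $g(2)>0.01$. Let $h=-g'$, using the right derivative. Then $0\le h\le\varphi$, and $h=\varphi$ on $[0,2]$.

Suppose for a contradiction that $G(i,S)\le c_0+\kappa$ for all $i$ and all $S$ with $|S|\ge n^{3/4}$.

**Step 1: choosing $i$.** Write $x_\sigma(i)=y_\sigma(i,[n])$. Let $T(i)$ count the entries of the rounded list with $x_\sigma(i)\in[1,2]$. Define
$$G(i)=G(i,[n]),\qquad K(i)=\sqrt k\sum_\sigma w_\sigma x_\sigma(i)h(x_\sigma(i)),\qquad H(i)=\frac{\sqrt k\,T(i)}{2m}.$$
In each order, the numbers $x_\sigma(i)$ form a grid on $[0,\sqrt k)$ of mesh $\sqrt k/n\to0$. Averages over $i$ are therefore Riemann sums. For large $k$, the average of $G$ is at least $c_0-\kappa$, that of $K$ is at most $1$, and that of $H$ is at least $0.4$.

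Every $i$ satisfies $H(i)\le G(i)/g(2)\le100$. So at least a fraction $0.0015$ of applicants have $H(i)\ge1/4$. Apply Markov's inequality to the non-negative quantities $K(i)$ and $c_0+\kappa-G(i)$, discarding at most a fraction $1/2000$ each time. Some $i$ remains with
$$G(i)\ge c_0-4000\kappa,\qquad K(i)\le2000,\qquad T(i)\ge m/(2\sqrt k).$$
Fix this $i$, and write $x_\sigma=x_\sigma(i)$.

**Step 2: choosing $S$.** For each applicant $j$, define
$$K_j=k\sum_\sigma w_\sigma h(x_\sigma)\,\mathbf 1\{j\text{ follows }i\text{ in }\sigma\}.$$
The average of $K_j$ over $[n]$ is $K(i)$. By Markov's inequality, the set $U=\{j:K_j\le K(i)+\kappa\}$ has at least $\kappa n/2001$ members.

Suppose that $j\in U$ follows $i$ in $b_j$ of the $T(i)$ entries with $x_\sigma\in[1,2]$. Then
$$k\varphi(2)b_j/(2m)\le K_j\le2001,$$
so $b_j/T(i)\le C_1/\sqrt k$.

Apply Lemma 3 to these entries, with $\varepsilon=C_1/\sqrt k$ and $\tau=\lceil\eta m/\sqrt k\rceil\le\lceil T(i)/2\rceil$. Since
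$$3\varepsilon\tau\le3C_1\eta m/k+o(1)\le L/5+o(1),$$
we obtain $S\subseteq U$ with $|S|\ge n^{3/4}$ for large $k$. Write $y_\sigma=y_\sigma(i,S)$. The selected orders have $y_\sigma=0$ and $x_\sigma\in[1,2]$, and their total probability is at least $\eta/(2\sqrt k)$.

**Step 3: the gain.** By convexity, every order satisfies
$$g(y_\sigma)\ge g(x_\sigma)+h(x_\sigma)(x_\sigma-y_\sigma).$$
In each selected order, the slack in this inequality is
$$\int_0^{x_\sigma}\big(\varphi(u)-\varphi(x_\sigma)\big)\,du\ge\int_0^1\big(\varphi(u)-\varphi(1)\big)\,du>0.09.$$
Multiply by $\sqrt k\,w_\sigma$ and sum over orders. The sum $\sqrt k\sum_\sigma w_\sigma h(x_\sigma)y_\sigma$ is the average of $K_j$ over $S$, which is at most $K(i)+\kappa$. Hence
$$G(i,S)\ge G(i)-\kappa+0.045\eta\ge c_0-4001\kappa+4500\kappa>c_0+\kappa.$$
This is the desired contradiction. $\square$

## Appendix C. Proof of Lemma 10

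Choose positive integers $b$ and $s_0$, depending only on $\xi$, such that
$$2e^{-\xi b}+\frac4{\xi^2s_0}<\frac\xi4.\tag{9}$$
Let $s=\lfloor\min\{\xi m/(50L),\lambda\}\rfloor$. If $s<s_0$, then $r/\sqrt k+1/k$ is bounded below in terms of $\xi$, and the claim is trivial. So assume $s\ge s_0$. In this case $1/s=O_\xi(r/\sqrt k+1/k)$. Define
$$\beta=\frac s\lambda,\qquad f(u)=\psi\Big(\frac{(u-b)^+}{(1+\xi)\beta}\Big),\qquad\Delta=(1+\xi)^2\frac\Psi\lambda+(1+\xi)\frac{(b+1)\psi(0)}s.$$

**Step 1: the menu.** Call a pair $(J,R)$ *admissible* if $J$ is a set of applicants with $s/(1+\xi)\le|J|\le2s$, and $R$ is a list of $s$ applicants. There are at most $n^{3s}$ admissible pairs. Put
$$X_\sigma(J,R)=\frac1s\sum_{i\in R}f(A_\sigma(i,J)).$$
In a uniform order, $A_\sigma(i,J)$ is uniform on at least $|J|$ non-negative integers. Also,
$$\sum_{u\ge0}f(u)\le(b+1)\psi(0)+(1+\xi)\beta\Psi.$$
Therefore $\mathbb EX_\sigma\le\Delta$ for every admissible pair. By Markov's inequality, $X_\sigma\le(1+\xi)\Delta$ with probability at least $\xi/2$. Call such an order *good* for the pair.

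Draw $m$ independent uniform orders. By the Chernoff bound, a given pair has fewer than $\xi m/4$ good entries with probability at most $e^{-\xi m/16}$. Since $n^{3s}\le e^{3\xi m/50}<e^{\xi m/16}$, some list has at least $\xi m/4$ good entries for every admissible pair. Its orders form our menu.

**Step 2: choosing an order.** Fix $p$ and $\nu$. Place each $j$ in $J$ independently with probability $\beta p_j$. Independently, form $R$ from $s$ draws from $\nu$, and pick a uniformly random entry $\sigma$ of the list. Consider three events.

1. The pair $(J,R)$ is admissible. Since $|J|$ has mean $s$ and variance at most $s$, this fails with probability at most $4/(\xi^2s)$.

2. Every $i$ satisfies $A_\sigma(i,J)\le(1+\xi)\beta z_\sigma(i)+b$. To bound the failure probability, condition on $\sigma$ and reveal membership in $J$ from the last applicant to the first. The exponential of $\xi\sum_j(\mathbf 1\{j\in J\}-(1+\xi)\beta p_j)$, summed over revealed applicants, is a supermartingale because $e^\xi-1\le\xi(1+\xi)$. By Ville's inequality, the event fails with probability at most $e^{-\xi b}$.

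3. We have
$$\sum_i\nu_i\psi(z_\sigma(i))\le(1+\xi)\Big(\frac1s\sum_{i\in R}\psi(z_\sigma(i))+\frac{b\,\psi(0)}s\Big).$$
By the second bound in (4), this fails with probability at most $e^{-\xi b}$.

Conditional on any admissible pair, $\sigma$ is good with probability at least $\xi/4$. By (9), there is an outcome in which all three events hold and $\sigma$ is good.

In that outcome, the second event gives $\psi(z_\sigma(i))\le f(A_\sigma(i,J))$ for every $i$. Hence
$$\sum_i\nu_i\psi(z_\sigma(i))\le(1+\xi)\Big((1+\xi)\Delta+\frac{b\,\psi(0)}s\Big)\le(1+\xi)^4\frac\Psi\lambda+O_\xi\Big(\frac{\psi(0)}s\Big),$$
which is the required bound. $\square$
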